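# On the orders of sample central moments that characterize normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal law is characterized by the asymptotic independence of the sample mean and the sample central moments of all orders, and no finite set of orders suffices. We determine which sets do. The odd and the even orders must separately satisfy an integral condition of Fuchs, and no assumption on the growth of the moments is needed. For example, the orders $k\equiv0,1\pmod 4$ suffice, and so, almost surely, does a set selected by tossing a fair coin. We also show that the value of the integral governs the stability of the characterization. In particular, the largest Kolmogorov distance from normality compatible with the orders $a,a+1,\dots,b$ is of exact order $\min\{1,a/\sqrt b\}$.

## 1 Introduction

Consider a random sample of size $n$ from a non-degenerate distribution, with sample mean $\bar X_n$ and $k$th sample central moment $M_{k,n}$. For a normal parent these two statistics are independent. The converse for $k=2$ goes back to Geary (1936). Laha, Lukacs and Newman (1960) obtained a converse for general $k$ under an arithmetic condition on $n$, and Hu and Lin (2021) treat other measures of dispersion.

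Afendras, Papadatos and Piperigou (2018) found a large-sample version of these results. If all moments are finite and $\bar X_n$ is asymptotically independent of $M_{k,n}$ for every $k\ge2$, then the parent is normal. They also constructed non-normal parents having this property for any prescribed finite set of orders. We ask what happens in between: *which sets of orders characterize normality, and how far from normal can the parent be when a set fails to do so?*

The closest analytic result is due to Fuchs (1946a). For positive exponents with $\inf_j(a_{j+1}-a_j)>0$, he proved that the functions $t^{a_j}e^{-t}$ are complete in $L^2(0,\infty)$ if and only if
$$\int_1^\infty\exp\Big(2\sum_{a_j<r}\frac1{a_j}\Big)\frac{dr}{r^2}=\infty .$$
More general weights were studied by Malliavin (1955) and Horváth (2010), among others. Boas (1939) and Fuchs (1946b) gave uniqueness conditions for measures on a half-line whose moments of selected orders are prescribed.

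On the quantitative side, Lindsay and Basak (2000) and Portnoy (2015) examined how far from normal a distribution can be when its first $b$ moments are normal. The order $b^{-1/2}$ in that problem is classical. We know of no corresponding estimate for a general set of orders.

Section 2 fixes the notation, and Section 3 explains the difficulty and lists the results. Section 4 shows how the selected orders control the omitted ones. Section 5 bounds the distance from normality from above and below, and Section 6 gives the characterization and some examples. Three technical proofs are placed in the Appendix.

## 2 Notation and terminology

The properties under study are invariant under changes of location and scale. We therefore take the parent variable $X$ to be standardized, $\mathbb EX=0$ and $\mathbb EX^2=1$, and we write
$$\mu_m=\mathbb EX^m,\qquad \|X\|_p=(\mathbb E|X|^p)^{1/p},\qquad D_m=\mu_m-(m-1)\mu_{m-2}.$$
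The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$, and
$$d(X)=\sup_t|\mathbb P(X\le t)-\Phi(t)|.$$

An *order* is an integer $k\ge2$, and $M_{k,n}=n^{-1}\sum_{i=1}^n(X_i-\bar X_n)^k$. Afendras et al. (2018, Proposition 2(b) and Remark 1) proved that
$$n\operatorname{Cov}(\bar X_n,M_{k,n})\to D_{k+1}\qquad\text{if }\mathbb E|X|^{k+1}<\infty .$$
They also showed that, when $\mathbb E|X|^{2k}<\infty$, the limit law of $\sqrt n(\bar X_n,M_{k,n}-\mu_k)$ has independent components exactly when $D_{k+1}=0$. This is the meaning of *asymptotic independence*.

**Definition 1.** For a set $K$ of orders, $\mathcal F(K)$ is the class of standardized $X$ such that $\mathbb E|X|^{k+1}<\infty$ and $D_{k+1}=0$ for all $k\in K$. We put
$$\Delta(K)=\sup\{d(X):X\in\mathcal F(K)\},$$
and we call $K$ *characterizing* if $\Delta(K)=0$.

**Definition 2.** The *index* of a set $A$ of orders of the same parity is
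$$J(A)=\int_1^\infty\exp\Big(4\sum_{k\in A,\ k\le r}\frac1k\Big)\frac{dr}{r^2}\in[1,\infty].$$
For any set $K$ of orders, with odd part $K_o$ and even part $K_e$, we put $J_*(K)=\min\{J(K_o),J(K_e)\}$.

Thus $J(A)=\infty$ is Fuchs's condition for the exponents $k/2$, $k\in A$. We use the convention $\infty^{-1/2}=0$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

## 3 Motivation and contributions

The equation $D_{k+1}=0$ is Stein's identity $\mathbb E[Xf(X)]=\mathbb Ef'(X)$ for $f(x)=x^k$. When it holds for all $k$, it determines the moments recursively. The recursion breaks down as soon as orders are omitted. For $K=\{k\ge2: k\equiv0,1\pmod4\}$ the equations are
$$\mu_5=4\mu_3,\qquad\mu_6=5\mu_4,\qquad\mu_9=8\mu_7,\qquad\mu_{10}=9\mu_8,\quad\dots,$$
and no moment occurs twice.

Positivity supplies some additional information. If $k$ is odd and $D_{k+1}=0$, then $\mu_{k+1}=k\mu_{k-1}\le k\mu_{k+1}^{(k-1)/(k+1)}$, that is,
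$$\|X\|_{k+1}^2\le k.\tag{1}$$
However, this gives Gaussian growth only along $K_o$, and the ratios of consecutive members of $K_o$ can be unbounded even when $J(K_o)=\infty$.

We prove the following.

1. A set $K$ is characterizing if and only if $J(K_o)=J(K_e)=\infty$ (Theorem 2).

2. For every $K$, finite or infinite, $\Delta(K)\ge cJ_*(K)^{-1/2}$. This order is exact whenever the even orders of $K$ are not sparser than the odd ones, and for every $K$ among sub-Gaussian laws. Among symmetric laws the exact order is $J(K_o)^{-1/2}$ for every $K$ (Theorem 1).

3. For periodic and random sets of orders the threshold is one half of each parity, and the threshold case is characterizing. We obtain the exact order of $\Delta$ for truncated periodic sets and for arbitrary windows of consecutive orders (Corollaries 1–3).

The use of a Blaschke product, a Poisson integral and Mellin inversion comes from Fuchs's method; see Horváth (2010) for an account. If Gaussian tails were assumed in advance, the criterion in item 1 would be close to his theorem. The new steps are a version of the method that is sharp for finite sets, and an argument that derives the tail bound from the equations themselves (Lemma 3). Fuchs's theorem is not used in the proofs.

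## 4 The omitted orders and the growth of moments

Fix an integer $N\ge4$, a number $\theta\in(0,1]$, a parity, and a possibly empty set $\Lambda\subseteq\{3,\dots,N\}$ of integers of that parity. In applications, $\Lambda=A+1$ for a set $A$ of orders. For $r\ge1$ define
$$\psi(r)=\exp\Big(4\sum_{\lambda\in\Lambda,\ \lambda\le r}\frac1\lambda\Big),\qquad W(r)=\frac{\psi(N)}N+\theta\int_r^\infty\frac{\psi(s)}{s^2}\,ds,\qquad\rho(r)=\frac{\psi(r)}{W(r)}.$$
Put $\delta=W(1)^{-1/2}$, so that $\rho(1)=\delta^2$, and set $\rho(r)=\delta^2$ for $0\le r<1$. It is essential that the constants below do not depend on $N$, $\Lambda$ or $\theta$.

**Lemma 1.**

(a) The function $\rho$ is non-decreasing, $\delta^2\le\rho\le N$, $\rho(N)\ge N/2$, and $\theta\rho(r)\le r$ for $r\ge1$.

(b) $\rho(2r)\le32\rho(r)$ for $r\ge0$.

(c) $\rho(r)\le2\delta^2r^2$ for $r\ge1$. In particular, $\delta^2\ge1/(4N)$.

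(d) If $\Lambda=A+1$, then $I=\int_1^\infty\psi(s)s^{-2}ds$ satisfies $e^{-4}J(A)\le I\le J(A)$. If also $\theta=1$, then $1\le I\le\delta^{-2}\le2I$.

*Proof.* The function $\psi$ is non-decreasing and $W$ is decreasing. Moreover, $W(r)\ge\psi(N)/N$, $W(r)\ge\theta\psi(r)/r$ and $W(N)=(1+\theta)\psi(N)/N$. This gives (a).

The intervals $(\lambda-2,\lambda]$ are disjoint, and $1/\lambda\le\frac12\int_{\lambda-2}^\lambda ds/s$. Hence $\psi(r)\le r^2$ and $\psi(2r)\le4e^{4/3}\psi(r)\le16\psi(r)$. Almost everywhere,
$$-W'(r)/W(r)=\theta\rho(r)/r^2\le1/r,\tag{2}$$
so $W(r)\le2W(2r)$, and (b) follows.

Next, $W(1)\le W(r)+\theta r$. Therefore $\rho(r)/\delta^2\le\psi(r)+\theta\rho(r)r\le2r^2$. Taking $r=N$ completes (c).

For (d), the sums in the exponents defining $J(A)$ and $I$ differ by a number in $[0,1]$, and $\psi(N)/N\le I$. ∎

We need an analytic function that vanishes on $\Lambda$ and whose size is described by $\rho$. Throughout, $z=x+iy$.

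**Lemma 2.** There is a function $H$, analytic for $x>0$ and real on the positive axis, whose zeros are the points of $\Lambda$, all simple, and such that, with $\rho=\rho(|z|)$,
$$|H(z)|\le e^{Cx}\rho^{x/2}e^{-c\theta\rho},\tag{3}$$
$$|H(z)|\ge e^{-Cx}\rho^{x/2}e^{-C\theta\rho}\qquad\text{if }\operatorname{dist}(z,\Lambda)\ge\tfrac12.\tag{4}$$

Dividing an analytic interpolation of the numbers $D_m$ by $H$ gives a bound at the omitted orders. Lemma 2 and the following proposition are proved in the Appendix.

**Proposition 1.** Assume that $\delta\le1$. Let $X$ be standardized, with $D_\lambda=0$ for $\lambda\in\Lambda$, and let $L\ge1$ satisfy
$$\|X\|_p^2\le Lp/\theta\quad(2\le p\le N),\qquad\|X\|_N^2\le LN.$$
Then every integer $m\in[3,N-1]$ of the parity of $\Lambda$ satisfies
$$|D_m|\le\big(\delta+d(X)\big)(CL)^{m/2}\rho(m)^{m/2-1}.\tag{5}$$

When $\theta$ is small, the proposition assumes a weak bound on the intermediate moments and returns a stronger one. This allows us to fill the gaps in (1), provided that the set of orders is cut at the right place.

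**Lemma 3.** There is an absolute constant $C_0\ge1$ with the following property. For every finite set $A$ of odd orders with $J(A)\ge C_0$, there is an integer $N$ such that $N-1\in A$,
$$J\big(A\cap[1,N-1]\big)\ge J(A)/C_0,$$
and every $X\in\mathcal F(A)$ satisfies $\|X\|_p^2\le C_0p$ for $2\le p\le N$.

*Proof.* The number $\theta$ will be chosen at the end, and we assume that $J(A)>e^4/\theta$. Let $\psi^*$ be the function $\psi$ of the whole set $A+1$, and put
$$V(r)=\frac{\psi^*(r)}r+\theta\int_1^r\frac{\psi^*(s)}{s^2}\,ds,\qquad r\ge1.$$
This function jumps upwards at the points of $A+1$ and is non-increasing elsewhere. Also $V(1)=1$ and $V(\infty)\ge\theta e^{-4}J(A)>1$. Hence $V$ attains its maximum at a point $N\in A+1$.

Take $\Lambda=(A+1)\cap[1,N]$, with the associated $\psi,W,\rho,\delta$ and $I$. Both $I$ and $W(1)$ are at least $V(N)\ge V(\infty)$. Consequently,
$$\delta<1,\qquad J\big(A\cap[1,N-1]\big)\ge\theta e^{-4}J(A).$$
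For $1\le r\le N$, the inequality $V(r)\le V(N)$ gives $\psi(r)/r\le W(r)$. Thus
$$\rho(r)\le r,\qquad1\le r\le N.\tag{6}$$

Let $X\in\mathcal F(A)$, and let $S=\max_{2\le p\le N}\|X\|_p^2/p$, which is finite. By (1), $\|X\|_N^2\le N$. Proposition 1 therefore applies with $L=1+\theta S$. Together with (6) and $D_N=0$, it yields
$$|D_m|\le(CLm)^{m/2},\qquad m=4,6,\dots,N.$$
Since $\mu_m=(m-1)\mu_{m-2}+D_m$, the numbers $\nu_m=\mu_m/m^{m/2}$ satisfy $\nu_m\le\nu_{m-2}+(CL)^{m/2}$. Summing, we obtain $\|X\|_m^2\le CLm$ for even $m\le N$.

For each $p\in[2,N]$ there is an even $m\le N$ with $p\le m\le2p$. It follows that
$$S\le C_1(1+\theta S),$$
where $C_1\ge1$ does not depend on $\theta$. The choice $\theta=1/(2C_1)$ gives $S\le2C_1$, and the lemma holds with $C_0=3e^4C_1$. ∎

## 5 The distance from normality

We pass from (5) to a Kolmogorov bound through a differential equation for the characteristic function, an idea of Tikhomirov (1980).

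**Proposition 2.** Let $N\ge4$ be an integer, $K\subseteq\{2,\dots,N-1\}$ and $S\ge1$. If $X\in\mathcal F(K)$ and $\|X\|_p^2\le Sp$ for $2\le p\le N$, then
$$d(X)\le CS^{3/2}J_*(K)^{-1/2}.$$

*Proof.* Apply Proposition 1, with $\theta=1$ and $L=S$, to $K_o+1$ and to $K_e+1$. Let $\delta$ be the larger of the two resulting values, so that $\delta\le1$ and $\delta\le e^2J_*(K)^{-1/2}$. Write $d=d(X)$. By Lemma 1(c), with $B=C\sqrt S\ge1$,
$$\frac{|D_m|}{(m-1)!}\le(\delta+d)\,\delta^{m-2}B^m,\qquad3\le m\le N-1.$$
For $f(t)=\mathbb Ee^{itX}$, Taylor's formula gives
$$f'(t)+tf(t)=i\sum_{m=3}^{N-1}\frac{D_m(it)^{m-1}}{(m-1)!}+R_N(t),\qquad|R_N(t)|\le\frac{N(SN)^{N/2}}{(N-1)!}\,|t|^{N-1}.$$
We have $N!\ge(N/e)^N$ and $N^{-1/2}\le2\delta$. After enlarging the constant in $B$, this gives
$$|R_N(t)|\le(B\delta)^N|t|^{N-1}\le(\delta+d)\,\delta^{N-2}B^N|t|^{N-1}.$$
Put $T=1/(4B^3\delta)$. Summing a geometric series, we find
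$$|f'(t)+tf(t)|\le2B^3\delta(\delta+d)\,t^2,\qquad|t|\le T.$$
Integration of $(e^{t^2/2}f(t))'$ now gives $|f(t)-e^{-t^2/2}|\le2B^3\delta(\delta+d)|t|$ on the same interval. By Esseen's smoothing inequality (Feller 1971, Section XVI.3),
$$d\le\frac1\pi\int_{-T}^T\frac{|f(t)-e^{-t^2/2}|}{|t|}\,dt+\frac4T\le\frac{\delta+d}\pi+16B^3\delta .$$
Hence $d\le CB^3\delta$. ∎

The opposite bound is attained by bounded perturbations of the normal density. The construction is given in the Appendix.

**Proposition 3.** Let $A$ be a possibly empty set of orders of a given parity, with $J(A)<\infty$. There is an $X\in\mathcal F(A)$, with a density between $\phi/2$ and $3\phi/2$, such that
$$d(X)\ge cJ(A)^{-1/2}.$$
If the parity is odd, $X$ is symmetric. If it is even, $|X|$ has the law of $|Z|$. In both cases $D_{k+1}=0$ for every order $k$ of the other parity.

**Theorem 1.** Let $K$ be any set of orders.

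(a) $\Delta(K)\ge cJ_*(K)^{-1/2}$.

(b) Suppose that, for some $\beta\ge0$,
$$\sum_{k\in K_o,\ k\le r}\frac1k\ \le\ \beta+\sum_{k\in K_e,\ k\le r}\frac1k\qquad\text{for all }r.\tag{7}$$
Then $\Delta(K)\le Ce^{2\beta}J_*(K)^{-1/2}$.

(c) $\sup\{d(X):X\in\mathcal F(K),\ X\text{ symmetric}\}\asymp J(K_o)^{-1/2}$.

(d) Let $S\ge2$. The supremum of $d(X)$ over those $X\in\mathcal F(K)$ that satisfy $\|X\|_p^2\le Sp$ for all $p\ge2$ lies between $cJ_*(K)^{-1/2}$ and $CS^{3/2}J_*(K)^{-1/2}$.

*Proof.* The variables provided by Proposition 3 for $K_o$ or $K_e$ belong to $\mathcal F(K)$ and satisfy $\|X\|_p^2\le\frac32\|Z\|_p^2\le2p$. This proves all the lower bounds. For the upper bound in (d), apply Proposition 2 to $K\cap[1,N-1]$ and let $N\to\infty$, using monotone convergence.

For (b) and (c), let $X\in\mathcal F(K)$ and $A=K_o\cap[1,\ell]$. If $J(A)<C_0$, then $d(X)\le1\le CJ(A)^{-1/2}$. Otherwise take $N$ from Lemma 3 and put $A'=A\cap[1,N-1]$.

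Under (7), we have $J(K_e\cap[1,N-1])\ge e^{-4\beta}J(A')$. Proposition 2, applied to $K\cap[1,N-1]$ with $S=C_0$, gives $d(X)\le Ce^{2\beta}J(A)^{-1/2}$.

If $X$ is symmetric, apply it instead to $A'\cup\{2,4,\dots,N-2\}$. The even part of this set has index at least $J(A')$, so $d(X)\le CJ(A)^{-1/2}$.

In both cases let $\ell\to\infty$. ∎

**Remark 1.** Some restriction is necessary in (b). For odd $\ell\ge3$, let $K$ consist of $3,5,\dots,\ell$ and the even numbers in $[\ell+3,\ell^3]$. Then $J_*(K)\asymp\ell$, but $\Delta(K)\ge c$.

To see this, start from the variable given by Proposition 3 for the empty set of even orders. For odd $m$, an atom of mass $|\mu_m|t^{-m}$ at $-t\operatorname{sgn}\mu_m$ cancels $\mu_m$ and changes the moments of orders $0,\dots,m-1$ by $O(1/t)$. These can be restored, without affecting the $m$th moment, by adding to the density a polynomial of size $O(1/t)$ on $[0,1]$. Do this successively for $m=\ell+2,\ell+4,\dots,\ell^3$, with $t$ large at each step. The result lies in $\mathcal F(K)$ and is arbitrarily close in total variation to the original law.

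We do not determine the order of $\Delta(K)$ for all sets that violate (7). The criterion in the next section needs no such condition.

## 6 The characterizing sets

**Theorem 2.** A set $K$ of orders is characterizing if and only if
$$\int_1^\infty\exp\Big(4\sum_{k\in K_o,\ k\le r}\frac1k\Big)\frac{dr}{r^2}=\infty\quad\text{and}\quad\int_1^\infty\exp\Big(4\sum_{k\in K_e,\ k\le r}\frac1k\Big)\frac{dr}{r^2}=\infty .$$
If either integral converges, there is a non-normal standardized parent, with a density between $\phi/2$ and $3\phi/2$, for which $\bar X_n$ is asymptotically independent of $M_{k,n}$ for every $k\in K$.

*Proof.* Necessity and the last assertion follow from Proposition 3.

Conversely, suppose that both integrals diverge, and let $X\in\mathcal F(K)$. If $\xi$ is an independent fair random sign, then $\xi X$ is a symmetric member of $\mathcal F(K)$. By Theorem 1(c) it is standard normal. Therefore $\|X\|_p^2=\|Z\|_p^2\le p$ for all $p\ge2$, and Theorem 1(d) gives $d(X)=0$. ∎

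In particular, a characterizing set remains characterizing after finitely many orders are removed.

**Corollary 1.** Let $K$ consist of the orders in certain residue classes modulo $2q$. Let $\alpha$ be the smaller of the proportion of odd classes selected and the proportion of even classes selected. Then $K$ is characterizing if and only if $\alpha\ge\frac12$. Moreover, as $\ell\to\infty$, with constants depending on $q$,
$$\Delta\big(K\cap[1,\ell]\big)\asymp\begin{cases}\ell^{\,1/2-\alpha},&\alpha>1/2,\\ (\log\ell)^{-1/2},&\alpha=1/2,\\ 1,&\alpha<1/2.\end{cases}$$

*Proof.* In a parity class with proportion $\alpha$, the exponential in Definition 2 has order $r^{2\alpha}$. Thus $J_*(K\cap[1,\ell])$ has order $\ell^{2\alpha-1}$, $\log\ell$ or $1$ in the three cases. Theorem 2 and Theorem 1(a) give the criterion and the lower bounds.

For the upper bounds we may assume $\alpha\ge\frac12$. Let $N-1$ be the largest odd member of $K\cap[1,\ell]$. The gaps in $K_o$ are at most $2q$, so $N>\ell-2q$, and (1) gives $\|X\|_p^2\le(q+2)p$ for $2\le p\le N$. Apply Proposition 2. ∎

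The logarithm at the threshold is analogous to the logarithmic rate of polynomial approximation with weight $e^{-|t|}$; see Freud, Giroux and Rahman (1978) and Bizeul and Klartag (2025).

**Corollary 2.** Select each order independently with probability $\alpha$. The resulting set is characterizing with probability one if $\alpha\ge\frac12$, and with probability zero otherwise.

*Proof.* Let $\varepsilon_k$ indicate that $k$ is selected. The series $\sum(\varepsilon_k-\alpha)/k$ converges almost surely over each parity class, because its terms are independent and centered, with summable variances. Hence both exponentials in Theorem 2 have order $r^{2\alpha}$ almost surely. ∎

**Corollary 3.** For all integers $2\le a\le b$,
$$\Delta(\{a,a+1,\dots,b\})\asymp\min\{1,a/\sqrt b\}.$$

*Proof.* For either parity, the exponential in Definition 2 is comparable to $1$ on $[1,a]$, to $(r/a)^2$ on $[a,b]$, and to $(b/a)^2$ beyond $b$. Both indices are therefore comparable to $1+b/a^2$. Since (7) holds with $\beta=1$, Theorem 1 applies. ∎

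Thus a window of orders forces approximate normality exactly when $b/a^2$ is large. For example, there are non-normal parents, at a distance from normality bounded below independently of $a$, that satisfy every equation from order $a$ to order $a^2$. In contrast, the union of infinitely many windows $[a_j,a_j^3]$ is characterizing, however far apart they lie.

## Appendix A Proofs

*Proof of Lemma 2.* Define
$$H(z)=N^{z/2}e^{-U(z)}\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z},\qquad U(z)=\frac\theta2\int_0^\infty\frac{z\,\rho(s)}{z^2+s^2}\,ds .$$
Since $\rho$ is bounded, $U$ is analytic for $x>0$, and only (3) and (4) require proof. Put $r=\max\{1,|z|\}$, so that $\rho(|z|)=\rho(r)$. All $O$-terms below have absolute constants.

The numbers $t_\lambda=\log|(\lambda+z)/(\lambda-z)|$ satisfy
$$0<\frac{2\lambda x}{|\lambda+z|^2}\le t_\lambda=\frac12\log\Big(1+\frac{4\lambda x}{|\lambda-z|^2}\Big)\le\frac{2\lambda x}{|\lambda-z|^2}.$$
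For $\lambda>2r$ this gives $t_\lambda=2x/\lambda+O(xr/\lambda^2)$. Hence
$$\sum_{\lambda>2r}t_\lambda=\frac x2\log\frac{\psi(N)}{\psi(2r)}+O(x).\tag{8}$$

The remaining sum $\Sigma=\sum_{\lambda\le2r}t_\lambda$ is non-negative, and we claim that it is $O(x)$ when $\operatorname{dist}(z,\Lambda)\ge\frac12$. If $x\le r/2$, then $|\lambda-z|\ge r/2$, so each of the at most $2r$ terms is at most $16x/r$. If $x>r/2$, use that the $j$th nearest point of $\Lambda$ is at distance at least $j/2$ from $z$. This gives
$$\Sigma\le\frac12\int_0^\infty\log(1+32r^2/u^2)\,du=O(r)=O(x).$$

Next,
$$\operatorname{Re}U(z)=\frac\theta4\int_{-\infty}^\infty\frac{x\,\rho(|s|)}{x^2+(s-y)^2}\,ds.$$
For $|s|>2r$ we have $x/(x^2+(s-y)^2)=x/s^2+O(xr/|s|^3)$. By (2), this range contributes
$$\frac x2\log\frac{W(2r)}{W(\infty)}+O(x).\tag{9}$$
The contribution $P$ of $|s|\le2r$ is at most $\frac\pi4\theta\rho(2r)$. For a lower bound, assume $y\ge0$ and retain only the interval $[y+x/2,\,y+x]\subseteq[|z|/2,\,2r]$. This gives $P\ge\theta\rho(|z|/2)/16$. By Lemma 1(b), $P\asymp\theta\rho(r)$.

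Since $W(\infty)=\psi(N)/N$, formulas (8) and (9) combine to
$$\log|H(z)|=\frac x2\log\rho(2r)-\Sigma-P+O(x).$$
As $\rho(2r)\asymp\rho(r)$, both estimates follow. ∎

*Proof of Proposition 1.* We may assume that $m\notin\Lambda$. Write $d=d(X)$ and
$$F(z)=\mathbb E\big[(\operatorname{sgn}X)^m\big(|X|^z-(z-1)|X|^{z-2}\big);\ X\ne0\big].$$
Then $F(m)=D_m$, and $F$ vanishes on $\Lambda$. Split $F=F_0+F_1$ according to whether $|X|\le\delta$ or $|X|>\delta$. The function $F_0$ is analytic for $x>2$, and $F_1$ is analytic for $x<N$. Put
$$Q(z)=(z+1)^3(C_2L)^{z/2}H(z),$$
where the absolute constant $C_2$ is chosen below. The quotient $F/Q$ is analytic for $2<x<N$.

*The contours.* Let $\gamma(y)=\theta\int_{1/2}^1\rho(s|y|)\,ds$. By Lemma 1,
$$\frac{\theta\rho(|y|)}{64}\le\gamma(y)\le\frac{\theta\rho(|y|)}2\le\frac12\min\big\{N,\max\{1,|y|\}\big\}.\tag{10}$$
The even function $\gamma$ is constant on $[-1,1]$. For $y\ge1$ it is non-decreasing and equals $(\theta/y)\int_{y/2}^y\rho(s)\,ds$, so its derivative is at most $\theta\rho(y)/y\le1$. Thus $\gamma$ is 1-Lipschitz. Consider the upward-oriented curves
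$$\Gamma_0:\ x=\max\{\tfrac52,\gamma(y)\},\qquad\Gamma_1:\ x=\gamma(y),\qquad\Gamma_2:\ x=N-\tfrac12 .$$
By (10), $\gamma(y)>\frac52$ implies $|y|>5$. All three curves are therefore at distance at least $\frac12$ from $\Lambda\cup\{m\}$.

Apply Cauchy's formula to $F/Q$ in the strip $\frac52\le x\le N-\frac12$. Then move the left line to $\Gamma_0$ for the term $F_0$, and to $\Gamma_1$ for the term $F_1$. No zero of $(z-m)Q(z)$ is crossed. Because $\delta^2\le\rho\le N$, inequality (4) shows that the integrands decay like $|y|^{-3}$ in the regions concerned. We obtain
$$2\pi i\,\frac{D_m}{Q(m)}=\int_{\Gamma_2}\frac{F(z)\,dz}{(z-m)Q(z)}-\int_{\Gamma_0}\frac{F_0(z)\,dz}{(z-m)Q(z)}-\int_{\Gamma_1}\frac{F_1(z)\,dz}{(z-m)Q(z)}.\tag{11}$$

*The denominator.* Write $\rho=\rho(|z|)$. On $\Gamma_0$ and $\Gamma_1$ we have $|z|\le4\max\{1,|y|\}$, so Lemma 1(b) and (10) give $\theta\rho\le Cx$. On $\Gamma_2$ we have $\theta\rho\le N\le2x$. By (4), we can choose $C_2$ so that, on all three curves,
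$$|Q(z)|\ge|z+1|^3(64L\rho)^{x/2}.\tag{12}$$

*The numerators.* Put $\omega=(\delta+d)/\delta^2\ge1$. We show that each numerator in (11) is at most $C\omega|z+1|(64L\rho)^{x/2}$ in modulus on its curve. We use the bound $\mathbb P(|X|\le t)\le t+2d$.

On $\Gamma_2$, we have $\rho\ge\rho(N/2)\ge N/64$, and $|F(z)|\le2|z+1|(LN)^{x/2}$ by the assumption on $\|X\|_N$.

On $\Gamma_0$, we have $\delta^x\le\rho^{x/2}$ and
$$|F_0(z)|\le2|z+1|\,\delta^{x-2}(\delta+2d)\le4\omega|z+1|\,\delta^x.$$

On $\Gamma_1$, use $|X|^{x-2}\le X^{-2}+|X|^x$ and
$$\mathbb E\big[X^{-2};|X|>\delta\big]\le\int_\delta^\infty2t^{-3}(t+2d)\,dt=2\omega .$$
These give $|F_1(z)|\le C|z+1|(\omega+\mathbb E|X|^x)$. Here $x\le\theta\rho$ by (10). Consequently,
$$\mathbb E|X|^x\le1+(Lx/\theta)^{x/2}\le1+(L\rho)^{x/2},\qquad(L\rho)^{x/2}\ge x^{x/2}\ge\tfrac12,$$
and the required bound follows.

By (12), each integrand in (11) is at most $C\omega|z+1|^{-2}$ in modulus. The curves are 1-Lipschitz graphs, so $|D_m|\le C\omega|Q(m)|$. By (3), this is at most $\omega(CL\rho(m))^{m/2}$. Finally, $\rho(m)/\delta^2\le2m^2$, which gives (5). ∎

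*Proof of Proposition 3.* Suppose first that $A$ is finite. Take $\Lambda=A+1$, $N=\max(\Lambda\cup\{4\})$ and $\theta=1$. By Lemma 1(d), $(2J(A))^{-1/2}\le\delta\le1$.

*The perturbation.* For a real polynomial $p$ of degree at most two, define
$$G(z)=\frac{p(z)\,\kappa^zH(z)}{\delta\,(z+1)^8},\qquad g(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}G(z)t^{-z}\,dz\quad(t>0),$$
where $\sigma>0$, and $\kappa\in(0,1)$ is an absolute constant chosen below. The function $H$ is bounded in vertical strips. Hence $g$ is real, continuous and independent of $\sigma$, and Mellin inversion gives
$$G(z)=\int_0^\infty t^{z-1}g(t)\,dt,\qquad x>0.$$

Normalize $p$ by $\max_{[9/4,\,5/2]}|p|=1$, so that $|p(z)|\le C|z+1|^2$ for $x>0$. By (3), Lemma 1(c) and the inequality $\rho^je^{-c\rho}\le c^{-j}j!$,
$$|H(z)|\le C\delta^{1/2}|z+1|^{1/2}\quad(x=\tfrac12),\qquad|H(z)|\le C^{j+1}j!\,\delta^4|z+1|^4\quad(x=4+2j),$$
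for all integers $j\ge0$. Integrating on these lines, we get
$$|g(t)|\le\frac C\delta\Big(\frac\delta t\Big)^{1/2},\qquad\frac{t^{2j}}{j!}\,|g(t)|\le\frac C\delta\Big(\frac\delta t\Big)^4(C\kappa^2)^j .$$
Choose $\kappa$ with $C\kappa^2\le\frac12$. Summing over $j$ yields $|g(t)|\le C\delta^{3}t^{-4}e^{-t^2}$.

Now put
$$h(t)=-\int_t^\infty\frac{g(s)}{\phi(s)}\,ds,\qquad R(t)=\int_t^\infty h(s)\phi(s)\,ds.$$
The two bounds on $g$ imply
$$|h(t)|\le C\min\{1,(\delta/t)^3\},\qquad|R(t)|\le C\delta^3t^{-2}e^{-t^2/2}.\tag{13}$$
For real $x>2$, two integrations by parts give
$$G(x)=\int_0^\infty\big(t^x-(x-1)t^{x-2}\big)h(t)\phi(t)\,dt=\int_0^\infty\big(xt^2-(x-1)(x-2)\big)t^{x-3}R(t)\,dt.\tag{14}$$

*Its size.* Let $\eta=\sup_{t>0}|R(t)|$, and choose $x\in[\frac94,\frac52]$ with $|p(x)|=1$. At this point $\operatorname{dist}(x,\Lambda)\ge\frac12$ and $\delta^2\le\rho(x)\le\frac52$. Hence (4) gives $|G(x)|\ge c\,\delta^{x-1}$.

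In the last integral of (14), bound $|R|$ by $\eta$ on $(0,\delta]$. On $(\delta,\infty)$, bound it by the geometric mean of $\eta$ and the estimate in (13). This gives
$$c\,\delta^{x-1}\le C\eta\,\delta^{x-2}+C\eta^{1/2}\delta^{3/2}\int_\delta^\infty t^{x-4}\,dt\le C\delta^{x-1}\Big(\frac\eta\delta+\sqrt{\frac\eta\delta}\Big).$$
Therefore $\eta\ge c\,\delta$ for every normalized $p$.

*Standardization.* The function $h$ depends linearly on $p$, which ranges over a three-dimensional space. We can thus impose two homogeneous linear conditions on $h$ and still normalize $p$. By (13), there is an absolute $\varepsilon>0$ with $\varepsilon|h|\le\frac12$.

If the orders are odd, impose $\int_0^\infty h\phi\,dt=\int_0^\infty t^2h\phi\,dt=0$, and give $X$ the density
$$\phi(t)\big(1+\varepsilon h(|t|)\big).$$
If the orders are even, impose $\int_0^\infty th\phi\,dt=0$, and give $X$ the density
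$$\phi(t)\big(1+\varepsilon\operatorname{sgn}(t)h(|t|)\big).$$
In both cases $X$ is standardized. It is symmetric in the first case, and $|X|$ has the law of $|Z|$ in the second. By (14), $D_\lambda=2\varepsilon G(\lambda)=0$ for $\lambda\in\Lambda$. Also $\mathbb P(X>t)-\mathbb P(Z>t)=\varepsilon R(t)$ for $t>0$, so
$$d(X)\ge\varepsilon\eta\ge cJ(A)^{-1/2}.$$

*Infinite sets.* Apply the construction to the sets $A\cap[1,\ell]$, whose indices are at most $J(A)$. All the densities lie between $\phi/2$ and $3\phi/2$. Along a subsequence, the distribution functions therefore converge uniformly, and all moments converge, to those of a law with the same density bounds. This limit has all the stated properties. ∎
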